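# The Minimax Batch Size for Coherent Alignment in One-Step Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch that is too small for the empirical gradient may be large enough for a better update. For spiked Gaussian inputs and a single-index teacher, recent work proves that a ratio $H/A^2$ of target-weighted covariance moments is a sufficient batch scale for recovering the population overlap, and leaves necessity open. We determine, up to absolute constants, the batch size that the best update rule needs for coherent alignment. The result covers every positive definite Gaussian covariance, for a learner that knows the geometry up to a rotation. The answer, $m_{\rm opt}$, is obtained by clipping the spectrum, adding the clipped degrees of freedom to the clipped ratio $H/A^2$, and minimizing over the clipping level. Well below this scale, no rule beats a coin flip on the sign of the alignment. Well above it, one preconditioned step recovers the population value. For one spike of size $n^\beta$ in dimension $n$, the scale $H/A^2$ is optimal for every alignment when $\beta\le1/3$, and is polynomially too large on an explicit alignment interval when $\beta>1/3$. With $d$ spikes, the worst case is of order $d+n^{1/3}$. For one spike and an injective teacher, we also find the exact optimal sign probability at growing critical batch sizes. The results concern overlap, not prediction risk.

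## 1 Introduction

When an empirical gradient fails to resolve a task direction, either the batch lacks the information or the gradient uses it poorly. A fluctuation analysis of the gradient cannot tell these two causes apart. That requires a lower bound for all update rules.

*Population Onset and Finite-Batch Resolution in One-Step Feature Learning* (Anonymous, 2027), called the source paper below, studies a task direction $\xi$ under a spiked covariance $\Sigma$ through the moments
$$A=\frac{\xi^\top\Sigma^2\xi}{\xi^\top\Sigma\xi},\qquad H=\frac{\xi^\top\Sigma^3\xi}{\xi^\top\Sigma\xi}.$$
Under regularity and concentration conditions, it shows that a batch of size $m\gg H/A^2$ recovers the population overlap. Under further conditions, the coherent alignment of the gradient step is still random at $m\asymp H/A^2$. The paper does not claim that this scale is necessary.

We show that the optimal scale has a variational form. Put
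$$e=\frac{\Sigma^{1/2}\xi}{\sqrt{\xi^\top\Sigma\xi}},\qquad T_\kappa=\Sigma(\Sigma+\kappa I)^{-1},\qquad
\boxed{m_{\rm opt}=\inf_{\kappa>0}\left\{\frac{e^\top T_\kappa^2e}{(e^\top T_\kappa e)^2}+\operatorname{tr}T_\kappa^2\right\}.}\tag{1}$$
The first term is $H/A^2$ after the eigenvalues above $\kappa$ have been flattened. The second is the sample cost of flattening them without knowing their eigenvectors. The source paper's scale is the endpoint $\kappa=\infty$.

Throughout, the inputs are Gaussian and the learner knows $(\Sigma,\xi)$ only up to a common rotation. Our contributions are:

**A lower bound for every update rule.** For every covariance and teacher, no rule gets the sign of the coherent alignment right at every orientation with probability above $\frac12+C\sqrt{m/m_{\rm opt}}$.

**A matching preconditioned step.** Under a moment condition on the teacher, an explicit step recovers the population alignment with error $O_p(\sqrt{m_{\rm opt}/m})$ when $m\gg m_{\rm opt}$.

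**Alignment–anisotropy regimes.** For one spike whose coordinate has correlation $r$ with the teacher coordinate, $m_{\rm opt}\asymp\min\{H/A^2,\,1+r\sqrt n\}$. Over all geometries with at most $d$ spikes, the largest value is of order $d+n^{1/3}$, although $H/A^2$ is unbounded.

**An optimal critical law.** For one spike, an injective teacher and growing critical batches, the best sign probability is asymptotically $\Phi\big(\sqrt{mA^2/H+m^2/(nr^2)}\big)$, where $\Phi$ is the standard normal distribution function.

### 1.1 Related work

**One-step feature learning.** Ba et al. (2022) and Dandi et al. (2024) analyze the first gradient step for isotropic inputs, and Moniri & Hassani (2026) compare it with two steps. Sonthalia et al. (2025) describe its low-rank structure for spiked inputs. The source paper is the closest work, and our model and observables are taken from it. These papers analyze specified gradient updates, while we optimize over the update.

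**Preconditioning and negative ridge.** Mousavi-Hosseini et al. (2023) and Zhang et al. (2025) show that covariance normalization and preconditioning help feature learning. Kobak et al. (2020) and Tsigler & Bartlett (2020) show that negative ridge penalties can help regression with spiked designs. We borrow that idea, along with the head–tail splitting used by Tsigler & Bartlett. Our penalty is tied to $\kappa$ by the standard effective-regularization equation (see Bach, 2024). That literature bounds prediction error. We need relative accuracy for one signed overlap, at batch sizes that may be far too small for prediction.

**Lower bounds with unknown geometry.** Randomizing the orientation is a standard device (Ng, 2004; Warmuth et al., 2021). Kong & Valiant (2018) obtain worst-case sample bounds for estimating explained variance with unknown covariance. Our bounds concern a different quantity and match for each individual geometry. Bounding mutual information by Fisher information goes back to Efroimovich (1979). The main new step in our proof is a vector field that changes one label while fixing all inner products among the inputs and the target-gradient direction.

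## 2 Problem Setup and Clipped Geometry

The constants $C$, and those implicit in $\asymp$ and $\gtrsim$, are absolute. We assume $n\ge2$.

### 2.1 Data and teacher

Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$, with $\Sigma\succ0$ and $\|\xi\|=1$. Set
$$S=\frac{\xi^\top x}{\sqrt{\xi^\top\Sigma\xi}},\qquad y=\sigma^*(S),\qquad v=\mathbb E[xS]=\Sigma^{1/2}e.$$
Then $\|e\|=1$, $A=e^\top\Sigma e$ and $H=e^\top\Sigma^2e$. The batch $(X,\mathbf y)$ consists of $m$ independent samples, with the inputs as the rows of $X$.

### 2.2 Update rules and observables

The initial feature matrix $F_0\in\mathbb R^{k\times n}$ has iid $\mathcal N(0,I/\operatorname{tr}\Sigma)$ rows. The output coefficients are $a\sim\mathcal N(0,I_k)$. These and the batch are mutually independent. The coherent alignment and the overlap energy are
$$Q_a(F)=\frac1k a^\top Fv,\qquad Q_2(F)=\frac1k\|Fv\|^2.$$
We write $\Delta Q=Q(F_1)-Q(F_0)$.

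Let $\mu_*=\mathbb E[Sy]$, and let $\mu_\sigma=\mathbb E\sigma'(S)$ for the network activation $\sigma$. Under the source paper's assumptions, the population step of size $c\sqrt k/A$ gives
$$\Delta Q_a\to_p c\mu_*\mu_\sigma,\qquad \Delta Q_2\to_p c^2\mu_*^2\mu_\sigma^2.\tag{2}$$
A lower bound for all rules has to concern $Q_a$, because rescaling $F_0$ reproduces the limit of $\Delta Q_2$ without any data.

An **update rule** is any measurable, possibly randomized, map $(X,\mathbf y,F_0,a)\mapsto F_1$. It may be designed with knowledge of $\sigma^*$ and a reference pair $(\Sigma,\xi)$. The data come from $(O\Sigma O^\top,O\xi)$ for an unknown orthogonal matrix $O$, and the observables use the corresponding $v$. We write $\overline{\mathbb P}$ for probability when $O$ is Haar distributed.

A bound under $\overline{\mathbb P}$ holds for at least one orientation. For a rotation-equivariant rule it holds for every orientation. Such rules include any number of gradient steps on the same batch.

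### 2.3 Clipped covariance geometry

Define
$$A_\kappa=e^\top T_\kappa e,\qquad H_\kappa=e^\top T_\kappa^2e,\qquad R_\kappa=H_\kappa/A_\kappa^2,\qquad D_\kappa=\operatorname{tr}T_\kappa^2,$$
so that $m_{\rm opt}=\inf_\kappa(R_\kappa+D_\kappa)$. Since $0\prec T_\kappa\prec I$,
$$A_\kappa^2\le H_\kappa\le A_\kappa.\tag{3}$$
This and the limits $\kappa\to\infty$ and $\kappa\to0$ give $1\le m_{\rm opt}\le\min\{H/A^2,n+1\}$.

## 3 Optimal Finite-Batch Resolution

### 3.1 Lower bound

**Theorem 3.1 (No coherent alignment below $m_{\rm opt}$).** *For every $(\Sigma,\xi)$, measurable teacher, width, batch size and update rule,*
$$\overline{\mathbb P}(\Delta Q_a>0)\le\frac12+C\sqrt{\frac m{m_{\rm opt}}}.$$
*The same bound holds for $\overline{\mathbb P}(\Delta Q_a<0)$.*

The proof, in Appendix A, shows that for $m\le m_{\rm opt}/72$ the mutual information between the labels and the pair $(X,v)$ is at most $Cm/m_{\rm opt}$. Thus, when $m\ll m_{\rm opt}$, the overlaps $F_1v$ have nearly the law they would have after training on independent labels.

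### 3.2 Population recovery

Let $m\ge2$ and $h=\lfloor m/2\rfloor$. Take two disjoint sub-batches $X_1$ and $(X_2,\mathbf y_2)$ of size $h$. Choose $\kappa$ with $R_\kappa+D_\kappa\le2m_{\rm opt}$, and put
$$\zeta=\kappa(h-\operatorname{tr}T_\kappa),\qquad M=I-X_1^\top(X_1X_1^\top+\zeta I)^{-1}X_1,\qquad \hat u=\frac{MX_2^\top\mathbf y_2}{h\kappa A_\kappa}.\tag{4}$$
Set $M=0$ if the inverse does not exist. The penalty $\zeta$ may be negative. Up to scaling, $X_2^\top\mathbf y_2/h$ is the first-channel label term of the feature gradient, and $M$ preconditions it.

**Theorem 3.2 (Recovery above $m_{\rm opt}$).** *Assume $L^2:=\mathbb E[(1+S^2)y^2]<\infty$. For every $(\Sigma,\xi)$, every orientation and every $\varepsilon\in(0,1]$,*
$$\mathbb P\big(|v^\top\hat u-\mu_*|>L\varepsilon\big)\le\frac{Cm_{\rm opt}}{m\varepsilon^2}.\tag{5}$$
*If the teacher is fixed, $k\to\infty$ and $m/m_{\rm opt}\to\infty$, then the update $F_1=F_0+c\mu_\sigma a\hat u^\top$ has both limits in (2).*

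The source paper's teacher assumption implies $L<\infty$. No spike structure or concentration condition is needed here. For a fixed teacher with $\mu_*\mu_\sigma\ne0$, the two theorems locate the resolution scale up to constants. Appendix B gives the proof.

## 4 Spiked Covariance

### 4.1 Alignment–anisotropy regimes

Let $\Sigma=I+\theta\gamma\gamma^\top$, with $\theta\ge0$, $\|\gamma\|=1$ and $\alpha=\gamma^\top\xi$. The absolute correlation $r=|e^\top\gamma|$ between $\gamma^\top x$ and $S$ satisfies
$$r^2=\frac{(1+\theta)\alpha^2}{1+\theta\alpha^2}.$$

**Corollary 4.1 (Rank-one resolution).** *Uniformly in $n$, $\theta$ and $\alpha$,*
$$\frac H{A^2}\asymp1+\min\{\theta^2r^2,r^{-2}\},\qquad m_{\rm opt}\asymp1+\min\{\theta^2r^2,r^{-2},r\sqrt n\}.\tag{6}$$
*For $\theta=c_\theta n^\beta$ and $\alpha=c_\alpha n^{-\delta}$, with $\beta,\delta\ge0$ and fixed nonzero prefactors, the exponent of $m_{\rm opt}$ is*
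$$\Big(\min\Big\{2\delta-\beta,\ 3\beta-2\delta,\ \frac{1+\beta}2-\delta\Big\}\Big)_+.$$
*It is strictly below the exponent of $H/A^2$ exactly when*
$$\frac\beta2+\frac16<\delta<\min\Big\{\frac{5\beta-1}2,\frac{3\beta}2\Big\}.\tag{7}$$

The interval (7) is nonempty exactly when $\beta>1/3$. Both behaviors occur among the geometries used in the source paper's critical-law experiments:

| $(\beta,\delta)$ | Order of $H/A^2$ | Order of $m_{\rm opt}$ |
|---|---|---|
| $(0.3,0.25)$ | $n^{0.2}$ | $n^{0.2}$ |
| $(0.4,0.4)$ | $n^{0.4}$ | $n^{0.3}$ |
| $(0.6,0.75)$ | $n^{0.3}$ | $n^{0.05}$ |

### 4.2 Finite-rank extension

**Corollary 4.2 (Worst case over spikes).** *Let $1\le d<n$. Over all unit $\xi$ and all $\Sigma\succeq I$ with $\operatorname{rank}(\Sigma-I)\le d$,*
$$\sup m_{\rm opt}\asymp d+n^{1/3}.$$

The spike strengths are unrestricted, and $d$ may grow with $n$. For one spike, the worst order is attained at $\beta=\delta=1/3$. Both corollaries are proved in Appendix C.

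### 4.3 Critical triangular regime

**Theorem 4.3 (Optimal critical law).** *In the rank-one model, assume $m,k\to\infty$ and*
$$\frac{mA^2}H\to s_1^2,\qquad\frac{m^2}{nr^2}\to s_2^2,\qquad s_1,s_2\in[0,\infty).$$
*Put $s=(s_1^2+s_2^2)^{1/2}$.*

*(i) For every teacher and every sequence of update rules, $\limsup\overline{\mathbb P}(\Delta Q_a>0)\le\Phi(s)$.*

*(ii) If $\sigma^*$ is injective and $s>0$, an explicit rule satisfies $\Delta Q_a\Rightarrow1+Z/s$ at every orientation, with $Z\sim\mathcal N(0,1)$. It therefore attains $\Phi(s)$.*

Under the hypotheses of the source paper's Theorem 4.2, the plain gradient has the correct sign with limiting probability $\Phi(|\mu_*|s_1/\sqrt\nu)$, where $\nu=\mathbb Ey^2+\mathbb E\sigma(S)^2$. Suppose the teacher is injective. When $s_2=0$, the best possible improvement over the gradient is then exactly a factor $\nu/\mu_*^2$ in batch size. When $s_2>0$, the Gram matrix of the batch supplies an additional squared signal-to-noise ratio, quadratic in $m$, which the gradient does not use. The proof is in Appendix D.

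## 5 Discussion and Limitations

The unknown orientation is essential. If $\Sigma$ itself is known, then $v^\top\Sigma^{-1}X^\top\mathbf y/m=m^{-1}\sum_\ell y_\ell S_\ell$, and any growing batch suffices. Any growth of $m_{\rm opt}$ is therefore a cost of not knowing the eigenvectors.

Our rules use scalar tuning parameters computed from the reference geometry, just as the step size $c\sqrt k/A$ does. We do not estimate them from data. The proofs use Gaussianity, and the exact optimal constant is established only for one spike and an injective teacher. The observables are unnormalized overlaps, so the upper bounds say nothing about test risk. We report no experiments.

## 6 Conclusion

For Gaussian inputs with unknown orientation, the ratio $H/A^2$ becomes the minimax resolution scale once the spectrum is optimally clipped and the cost of clipping is included. Polynomial spikes of order at most $n^{1/3}$ gain nothing in order from clipping. Stronger spikes can gain a polynomial factor, and no update rule improves on (1) by more than a constant factor.

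## A Proof of the Lower Bound

Let $G\in\mathbb R^{m\times n}$ be standard Gaussian, with rows $g_\ell^\top$. Realize the rotated model as $X=G\Sigma^{1/2}O^\top$ and $v=O\Sigma^{1/2}e$. Put
$$\mathbf S=Ge,\qquad\mathbf V=Xv=G\Sigma e,\qquad K=XX^\top=G\Sigma G^\top.$$
Let $P^\pm$ be the law of $(\mathbf S,\pm\mathbf V,K)$. Let $\mathcal I$ be the mutual information between $\mathbf S$ and $Y=(\mathbf V,K)$.

### A.1 Reduction to inner products

**Lemma A.1.** *For every update rule and either sign,*
$$\overline{\mathbb P}(\pm\Delta Q_a>0)\le\tfrac12+\tfrac12\mathrm{TV}(P^+,P^-)\le\tfrac12+\sqrt{\mathcal I/2}.$$

*Proof.* We have $\Delta Q_a=u^\top v$, where $u=(F_1-F_0)^\top a/k$ is computed without $v$. Given $G$, the tuple $(x_1,\dots,x_m,v)$ is uniform on an orbit of the orthogonal group. This orbit is determined by the Gram matrix of the tuple, hence by $(\mathbf V,K)$, because $\|v\|^2=A$. Replacing $\mathbf V$ by $-\mathbf V$ replaces $v$ by $-v$.

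The conditional probability $\pi(\mathbf S,\mathbf V,K)$ of the event in question therefore satisfies
$$\pi(\mathbf S,\mathbf V,K)+\pi(\mathbf S,-\mathbf V,K)\le1.$$
So $\mathbb E_{P^+}\pi+\mathbb E_{P^-}\pi\le1$, while the difference of these two expectations is at most $\mathrm{TV}(P^+,P^-)$. This proves the first inequality.

The symmetry $G\mapsto-G$ shows that $(\mathbf V,K)$ and $(-\mathbf V,K)$ have the same law. Hence $P^+$ and $P^-$ both have relative entropy $\mathcal I$ with respect to $\mathrm{Law}(\mathbf S)\otimes\mathrm{Law}(Y)$. Pinsker's inequality and the triangle inequality finish the proof. ∎

### A.2 Gaussian identities

Let $g$ be a standard Gaussian vector. We use three facts.

**Negative moments.** If $0\preceq N\preceq I$ and $\tau=\operatorname{tr}N>4$, then
$$\mathbb E(g^\top Ng)^{-1}\le\frac1{\tau-2},\qquad\mathbb E(g^\top Ng)^{-2}\le\frac1{(\tau-2)(\tau-4)}.\tag{8}$$
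Indeed, $1+2t\nu\ge(1+2t)^\nu$ for $\nu\in[0,1]$, so $\mathbb E\exp(-tg^\top Ng)\le(1+2t)^{-\tau/2}$. Integrate over $t>0$ against $dt$ and $t\,dt$.

**Divergence** (Nualart, 2006, §1.3). For a vector field $U$ in the Gaussian Sobolev space $W^{1,2}$, put $\delta U=g^\top U-\operatorname{div}U$. For smooth compactly supported $\phi$,
$$\mathbb E[U^\top\nabla\phi]=\mathbb E[\phi\,\delta U],\qquad\mathbb E(\delta U)^2\le\mathbb E\|U\|^2+\mathbb E\|\nabla U\|_F^2.\tag{9}$$

**Log-Sobolev inequality** (Gross, 1975). A weakly differentiable probability density $f$ with respect to standard Gaussian measure satisfies $\mathbb E[f\log f]\le\frac12\mathbb E[\|\nabla f\|^2/f]$.

### A.3 Moving one label

Multiplying $\Sigma$ and $\kappa$ by the same constant changes neither $T_\kappa$ nor $\mathcal I$. We may therefore take $\kappa=1$ and write $T,D,R$ for $T_\kappa,D_\kappa,R_\kappa$. Then $\Sigma(I-T)=T$.

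**Lemma A.2.** *Suppose $D\ge10m$. If a deterministic vector $w_0$ satisfies $e^\top w_0=1$ and $e^\top\Sigma w_0=0$, then*
$$\mathcal I\le Cm\big(\|w_0-e\|^2+\|\Sigma w_0\|^2\big).$$

*Proof.* Fix $\ell$. Write $g=g_\ell$, and let $G_-$ contain the other rows. We construct $w=w(G)$ with
$$e^\top w=1,\qquad e^\top\Sigma w=0,\qquad G_-\Sigma w=0,\qquad g^\top\Sigma w=0.\tag{10}$$
To first order, moving $g$ in direction $w$ then increases $S_\ell$ at unit speed and fixes $Y$ and the other coordinates of $\mathbf S$.

**The other rows.** Put $z_0=\Sigma w_0$. Let $\Pi$ be the projection onto the orthogonal complement of $\{(I-T)e,\ Te,\ Tz_0\}$. Adding $(I-T)u$ to $w_0$, for any $u\in\operatorname{ran}\Pi$, preserves the first two constraints in (10). Set
$$B=G_-T\Pi,\qquad u_1=-B^\top(BB^\top)^{-1}G_-z_0,\qquad w_1=w_0+(I-T)u_1,$$
with $u_1=0$ if $m=1$. Then $z_1:=\Sigma w_1=z_0+Tu_1$ satisfies $G_-z_1=0$.

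Since $\Pi Tz_0=0$, the Gaussian objects $B$ and $G_-z_0$ are independent. The diagonal entry of $(BB^\top)^{-1}$ indexed by $j$ is $\|\Pi_jTg_j\|^{-2}$, where $\Pi_j$ projects onto the part of $\operatorname{ran}\Pi$ orthogonal to the other rows of $B$. This projection is independent of $g_j$ and has corank at most $m+1$. Thus $\operatorname{tr}(T\Pi_jT)\ge D-m-1$. In particular $BB^\top$ is almost surely invertible, and (8) gives
$$\mathbb E\|u_1\|^2=\|z_0\|^2\,\mathbb E\operatorname{tr}(BB^\top)^{-1}\le\frac{m-1}{D-m-3}\|z_0\|^2\le\|z_0\|^2.\tag{11}$$

**The row being moved.** Condition on $G_-$. Let $\Pi'$ project onto the part of $\operatorname{ran}\Pi$ orthogonal to $Tz_1$ and to all rows of $B$. Its corank is at most $m+3$. Put
$$N=T\Pi'T,\qquad J=(I-T)\Pi'T,\qquad q=g^\top Ng,\qquad U=-\frac{z_1^\top g}{q}Jg.$$
Then $w=w_1+U$ satisfies (10). The first two constraints hold because $U\in(I-T)\operatorname{ran}\Pi$. The last two hold because $\Sigma J=N$ and $G_-N=0$.

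We have $\tau=\operatorname{tr}N\ge D-m-3\ge6$. Also $\|J\|_F^2\le\tau$, $\|Jg\|^2\le q$ and $\|Ng\|^2\le q$. Differentiating in $g$ gives
$$\|U\|\le\frac{|z_1^\top g|}{\sqrt q},\qquad\|\nabla U\|_F\le\frac{\|z_1\|}{\sqrt q}+\frac{|z_1^\top g|(\sqrt\tau+2)}q.$$
Because $Nz_1=0$, the variables $z_1^\top g$ and $q$ are independent. By (8), both right-hand sides have second moment at most $C\|z_1\|^2$. The same bounds hold for the smooth field with denominator $q+\epsilon$, so dominated convergence shows that $U\in W^{1,2}$. Hence (9) gives $\mathbb E[(\delta U)^2\mid G_-]\le C\|z_1\|^2$.

Now $\delta w=S_\ell+\Delta_\ell$, where $\Delta_\ell=g^\top(w_1-e)+\delta U$. By (11),
$$\mathbb E\Delta_\ell^2\le C\big(\|w_0-e\|^2+\|z_0\|^2\big).\tag{12}$$

**The conditional score.** For smooth compactly supported $\phi$ and $\psi$, equations (9) and (10) give
$$\mathbb E[\partial_\ell\phi(\mathbf S)\,\psi(Y)]=\mathbb E[\phi(\mathbf S)\psi(Y)(S_\ell+\Delta_\ell)].$$
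Put $\bar\Delta_\ell=\mathbb E[\Delta_\ell\mid\mathbf S,Y]$, and apply this identity to every $\ell$ and to a countable dense family of $\phi$. For almost every $Y$, the distributional derivatives of the conditional law of $\mathbf S$ are then finite measures. That law is therefore absolutely continuous, and its density $f_Y$ with respect to Gaussian measure satisfies $\partial_\ell f_Y=-\bar\Delta_\ell f_Y$ weakly. The log-Sobolev inequality and Jensen's inequality give
$$\mathcal I\le\frac12\sum_\ell\mathbb E\bar\Delta_\ell^2\le\frac12\sum_\ell\mathbb E\Delta_\ell^2.$$
Now apply (12). ∎

### A.4 Proof of Theorem 3.1

We may assume $m\le m_{\rm opt}/72$, since otherwise the bound is trivial for large $C$.

As $\kappa\to0$ we have $(R_\kappa,D_\kappa)\to(1,n)$. As $\kappa\to\infty$ we have $D_\kappa\to0$, while $R_\kappa\ge1$. By continuity, some $\kappa$ satisfies
$$R_\kappa=D_\kappa\ge m_{\rm opt}/2\ge36m.$$
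Rescale so that this $\kappa$ equals one. Put $p=Te$ and $\epsilon=R^{-1/2}\le1/6$. By (3), $\|p\|=\sqrt{H_\kappa}\le A_\kappa/\sqrt{H_\kappa}=\epsilon$.

The vector $u_0=e-(A_\kappa/H_\kappa)p$ satisfies
$$p^\top u_0=0,\qquad\|u_0-e\|=\epsilon,\qquad\|Tu_0\|\le2\epsilon.$$
Hence $\tilde w=(I-T)u_0$ satisfies $e^\top\Sigma\tilde w=0$, $\|\tilde w-e\|\le3\epsilon$ and $\|\Sigma\tilde w\|\le2\epsilon$. In particular $e^\top\tilde w\ge1/2$.

The vector $w_0=\tilde w/(e^\top\tilde w)$ is thus admissible in Lemma A.2, with $\|w_0-e\|\le6\epsilon$ and $\|\Sigma w_0\|\le4\epsilon$. We obtain $\mathcal I\le Cm/m_{\rm opt}$, and Lemma A.1 completes the proof. Since $\mathbf y\to\mathbf S\to Y\to(X,v)$ is a Markov chain, the same bound holds for the mutual information between $\mathbf y$ and $(X,v)$. ∎

## B Proof of Population Recovery

The quantity $v^\top\hat u$ is invariant under rotations and under a common rescaling of $\Sigma$ and $\kappa$. So take $\kappa=1$ and $\Sigma=\operatorname{diag}(\lambda_j)$, and write $T=\operatorname{diag}(t_j)$ and $p=Te$. We may assume $R+D\le c_0h$ for a small absolute constant $c_0$, since otherwise (5) is trivial for large $C$.

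In this appendix, $X_1=G\Sigma^{1/2}$ with $G\in\mathbb R^{h\times n}$. Define
$$z=(G\Sigma G^\top+\zeta I)^{-1}G\Sigma e,\qquad b=\Sigma^{1/2}Mv=\Sigma(e-G^\top z).$$
Then $Gb=\zeta z$. Given $G$, the variable $v^\top\hat u$ is an average of $h$ independent copies of $\sigma^*(e^\top g)\,b^\top g/A_\kappa$. Each has mean $\mu_*e^\top b/A_\kappa$ and second moment at most $L^2\|b\|^2/A_\kappa^2$. Since $|\mu_*|\le L$,
$$\mathbb E[(v^\top\hat u-\mu_*)^2\mid G]\le L^2\left\{\Big(\frac{e^\top b}{A_\kappa}-1\Big)^2+\frac{\|b\|^2}{hA_\kappa^2}\right\}.\tag{13}$$

### B.1 Norm bounds

**Lemma B.1.** *There is an event $\Omega$, determined by $G$, with $\mathbb P(\Omega^c)\le C/h$, on which the inverse in (4) exists and*
$$\|z\|\le C\|p\|/\sqrt h,\qquad\|b\|\le C\|p\|.$$

*Proof.* Use the subscript $>$ for coordinates with $\lambda_j>1$, and $\le$ for the others. In the first group $t_j>1/2$, so it has at most $4D$ coordinates. In the second group $\lambda_j\le2t_j$. Hence
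$$\|e_>\|\le2\|p\|,\qquad\|\Sigma_\le e_\le\|\le2\|p\|,\qquad\operatorname{tr}\Sigma_\le^2\le4D.$$
Let $\Gamma=G_\le\Sigma_\le G_\le^\top+\zeta I$. Since $\lambda_j-t_j=\lambda_jt_j$,
$$\mathbb E\Gamma=\Big(h+\sum_{\lambda_j\le1}\lambda_jt_j-\sum_{\lambda_j>1}t_j\Big)I,$$
and each of the two sums lies in $[0,2D]$.

For a unit vector $u$, the variable $u^\top(\Gamma-\mathbb E\Gamma)u$ has the law of $\sum_{\lambda_j\le1}\lambda_j(Z_j^2-1)$ with standard Gaussian $Z_j$. By Lemma 1 of Laurent & Massart (2000), it lies in $[-4\sqrt{Dt},\,4\sqrt{Dt}+2t]$ with probability at least $1-2\exp(-t)$.

A $1/4$-net of the sphere with $t=3h$ gives $\|\Gamma-\mathbb E\Gamma\|\le C_1h$. A $1/(16C_1)$-net with $t=C_2h$, for a large absolute $C_2$, then gives
$$\lambda_{\min}(\Gamma-\mathbb E\Gamma)\ge-4\sqrt{C_2Dh}-h/8.$$
The first net argument also applies to $G_\le\Sigma_\le^2G_\le^\top$, whose mean is at most $4D\,I$.

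Finally, the singular values of a standard Gaussian $h\times j$ matrix, $j\le h$, lie within $\sqrt j+t$ of $\sqrt h$ with probability at least $1-2\exp(-t^2/2)$ (Davidson & Szarek, 2001). For small $c_0$, the following therefore hold outside an event of probability exponentially small in $h$:

- $\frac h2I\preceq\Gamma\preceq ChI$;
- all singular values of $G_>$ lie in $[\sqrt h/2,2\sqrt h]$;
- $\|G_\le\Sigma_\le\|\le C\sqrt h$ and $\|G_\le\Sigma_\le e_\le\|\le4\sqrt h\,\|p\|$.

Call this event $\Omega$. On it, $G\Sigma G^\top+\zeta I\succeq\Gamma\succeq\frac h2I$, and the push-through identity gives
$$z=\Gamma^{-1}G_>\big(\Sigma_>^{-1}+G_>^\top\Gamma^{-1}G_>\big)^{-1}e_>+(G\Sigma G^\top+\zeta I)^{-1}G_\le\Sigma_\le e_\le.$$
Since $G_>^\top\Gamma^{-1}G_>\succeq I/C$, the bound on $z$ follows. The bound on $b$ then follows from
$$b_\le=\Sigma_\le e_\le-\Sigma_\le G_\le^\top z,\qquad G_>b_>=\Gamma z-G_\le\Sigma_\le e_\le,$$
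where the second identity is $Gb=\zeta z$ rearranged. ∎

### B.2 The conditional mean

Put $\Delta=b-G^\top z$. Multiplying the definition of $b$ by $I-T$ gives $b=p+T\Delta$. Hence
$$e^\top b-A_\kappa=p^\top\Delta.$$
Let $E=G^\top G-hI$ and $W=GTG^\top-(\operatorname{tr}T)I$. From $Gb=\zeta z$ and $\zeta=h-\operatorname{tr}T$,
$$hz=Gb+(\operatorname{tr}T)z=G(p+Tb)-Wz.$$
Substitute this into the last term of $h\Delta=h(p+Tb-TG^\top z)-G^\top(hz)$. The result is the exact identity
$$h\,p^\top\Delta=-p^\top Ep-(TEp)^\top b+(WGp-hGTp)^\top z.\tag{14}$$

Wick's formula and $\|T\|^2\le D$ give
$$\mathbb E\|T(gg^\top-I)p\|^2=D\|p\|^2+\|Tp\|^2\le2D\|p\|^2.$$
Thus $\mathbb E\|TEp\|^2\le2hD\|p\|^2$. Also $\mathbb E(p^\top Ep)^2=2h\|p\|^4$.

The $\ell$th coordinate of $WGp-hGTp$ is
$$(g_\ell^\top Tg_\ell-\operatorname{tr}T)\,g_\ell^\top p+g_\ell^\top\sum_{j\ne\ell}T(g_jg_j^\top-I)p-g_\ell^\top Tp.$$
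The first term has second moment at most $CD\|p\|^2$, by Cauchy–Schwarz and $\mathbb E(g^\top Tg-\operatorname{tr}T)^4\le CD^2$. The other two have second moments at most $2hD\|p\|^2$ and $D\|p\|^2$. Hence $\mathbb E\|WGp-hGTp\|^2\le Ch^2D\|p\|^2$.

Combining these bounds with (14) and Lemma B.1 gives
$$\mathbb E[(p^\top\Delta)^2\mathbf 1_\Omega]\le C\|p\|^4(1+D)/h.$$

### B.3 Final overlap limits

By (3), $\|p\|^2=H_\kappa\le A_\kappa$. So (13) yields
$$\mathbb E[(v^\top\hat u-\mu_*)^2\mathbf 1_\Omega]\le CL^2(1+D+R)/h.$$
Markov's inequality and $\mathbb P(\Omega^c)\le C/h$ prove (5).

For the stated update, put $\hat t=c\mu_\sigma v^\top\hat u$. Then
$$\Delta Q_a=\hat t\,\frac{\|a\|^2}k,\qquad\Delta Q_2=\hat t^2\frac{\|a\|^2}k+2\hat t\,Q_a(F_0).$$
We have $\|a\|^2/k\to_p1$ and $\mathbb EQ_a(F_0)^2=A/(k\operatorname{tr}\Sigma)\le1/k$. Both limits in (2) follow. ∎

## C Spike–Alignment Regimes

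Consider $d$ equal spikes of strength $\theta$, and let $r$ be the norm of the projection of $e$ onto their span. The eigenvalues of $T_\kappa$ are
$$t_0=\frac1{1+\kappa},\qquad t_1=\frac{1+\theta}{1+\theta+\kappa}=(1+\theta_\kappa)t_0,\qquad\text{where }\theta_\kappa=\frac{\theta\kappa}{1+\theta+\kappa}.$$
Therefore
$$R_\kappa=1+\frac{\theta_\kappa^2r^2(1-r^2)}{(1+\theta_\kappa r^2)^2}\asymp1+\min\{\theta_\kappa^2r^2,r^{-2}\},\qquad D_\kappa\asymp dt_1^2+nt_0^2.\tag{15}$$
For $r^2>1/2$, the first comparison holds because both sides are of order one. For $\kappa\ge1$ we have $\theta_\kappa\asymp\min\{\theta,\kappa\}$. For $\kappa\le1$ we have $R_\kappa+D_\kappa\asymp n$, so restricting the infimum to $\kappa\ge1$ changes it by at most a constant factor.

**Proof of Corollary 4.1.** Letting $\kappa\to\infty$ in (15) gives the formula for $H/A^2$. With $d=1$,
$$m_{\rm opt}\asymp1+\inf_{\kappa\ge1}\Big[\min\{\theta^2r^2,r^{-2},\kappa^2r^2\}+\frac n{\kappa^2}\Big].$$
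The first two branches are minimized as $\kappa\to\infty$. The third has infimum $2r\sqrt n$, attained at $\kappa^2=\sqrt n/r$ if $r>0$. This proves (6).

In the polynomial family, $r$ is of order one for $\delta\le\beta/2$, and $r^2$ is of order $n^{\beta-2\delta}$ otherwise. Substitution gives the exponent. It is strictly below that of $H/A^2$ exactly when $\min\{2\delta-\beta,3\beta-2\delta\}$ exceeds both $0$ and $(1+\beta)/2-\delta$. This is (7). ∎

**Proof of Corollary 4.2.** For any admissible geometry, (3) gives $R_\kappa\le1/A_\kappa\le1+\kappa$. Also $D_\kappa\le d+n/\kappa^2$. Taking $\kappa=n^{1/3}$ gives $m_{\rm opt}\le d+2n^{1/3}+1$.

For the converse, put $N=d+n^{1/3}$, and take $d$ equal spikes with $\theta=N$ and $r^2=1/N$. If $\kappa\ge N$, then (15) gives $R_\kappa\gtrsim N$. If $1\le\kappa\le N$, then $t_1\ge1/2$, and
$$R_\kappa+D_\kappa\gtrsim\frac{\kappa^2}N+d+\frac n{\kappa^2}\ge d+2\sqrt{n/N}\gtrsim N.\qquad∎$$

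## D Proof of the Optimal Critical Law

We use the notation of Appendix A. Put $\lambda=1+\theta$, $\bar r=\sqrt{1-r^2}$ and $\rho=A/\sqrt H$. The assumptions force $H/A^2\to\infty$, so (6) gives $r\to0$ and $\theta r\to\infty$. Hence
$$H=\lambda^2r^2+\bar r^2\sim\lambda^2r^2,\qquad m=O(r\sqrt n)=o(\sqrt n).$$

After changing the sign of $\gamma$ if necessary, write $e=r\gamma+\bar r\gamma'$ with a unit vector $\gamma'\perp\gamma$. Put $\mathbf g=G\gamma$ and $\mathbf g'=G\gamma'$. Then
$$\mathbf S=r\mathbf g+\bar r\mathbf g',\qquad\mathbf V=\lambda r\mathbf g+\bar r\mathbf g',\qquad K=K_2+W,\qquad K_2=\lambda\mathbf g\mathbf g^\top+\mathbf g'\mathbf g'^\top.$$
Here $W$ is an $m\times m$ standard Wishart matrix with $n-2$ degrees of freedom, independent of $(\mathbf g,\mathbf g')$.

The pairs $(S_\ell,V_\ell/\sqrt H)$ are iid Gaussian with unit variances and correlation $\rho\to0$. With $Z_1$ standard Gaussian,
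$$\frac{\mathbf S^\top\mathbf V}{\sqrt{mH}}\Rightarrow s_1+Z_1,\qquad\frac{\|\mathbf S\|^2\|\mathbf V\|^2+(\mathbf S^\top\mathbf V)^2}{m^2H}\to_p1.\tag{16}$$

### D.1 The likelihood ratio

We find the limit of $\Lambda=\log(dP^+/dP^-)$ under $P^+$. By (16), the marginal law of $(\mathbf S,\mathbf V)$ contributes
$$\frac{2\rho}{1-\rho^2}\frac{\mathbf S^\top\mathbf V}{\sqrt H}\Rightarrow2s_1^2+2s_1Z_1.$$

Next, $\mathbf g=(\mathbf V-\mathbf S)/(\theta r)$ and $\mathbf g'=(\lambda\mathbf S-\mathbf V)/(\theta\bar r)$. The part of $K_2$ that is odd in $\mathbf V$ is therefore $-E$, where
$$E=\frac\lambda{\theta^2r^2\bar r^2}(\mathbf S\mathbf V^\top+\mathbf V\mathbf S^\top).$$
Put $N=n-m$. By (16), $\|E\|_F^2/N\to_p2s_2^2$.

The Wishart density is proportional to $(\det W)^{(N-3)/2}\exp(-\operatorname{tr}W/2)$. Under $P^-$, the same observation has Wishart part $W-2E$. When this matrix is positive definite, the conditional law of $K$ contributes
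$$-\frac{N-3}2\log\det(I-2W^{-1}E)-\operatorname{tr}E.\tag{17}$$

Write $E=\sqrt N\,U\Theta U^\top$, where $U\in\mathbb R^{m\times2}$ has orthonormal columns and is determined by $(\mathbf S,\mathbf V)$. Given $U$, the matrix $(U^\top W^{-1}U)^{-1}$ is a $2\times2$ standard Wishart matrix with $N$ degrees of freedom (Muirhead, 1982, Theorem 3.2.11). Write it as $NI+\sqrt N\,\Xi$. Then $\Xi$ is independent of $(\mathbf S,\mathbf V)$. It converges to a symmetric Gaussian matrix with independent entries of variance two on the diagonal and one off it.

The determinant in (17) equals $\det(I_2-2\Psi)$, where
$$\Psi=\frac\Theta{\sqrt N}-\frac{\Xi\Theta}N+O_p(N^{-3/2}).$$
In particular, $W-2E\succ0$ with probability tending to one. Using $-\log\det(I_2-2\Psi)=2\operatorname{tr}\Psi+2\operatorname{tr}\Psi^2+O(\|\Psi\|^3)$, expression (17) becomes
$$\|\Theta\|_F^2-\operatorname{tr}(\Xi\Theta)+o_p(1)\Rightarrow2s_2^2+2s_2Z_2,$$
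with $Z_2$ standard Gaussian and independent of $Z_1$. Thus $\Lambda\Rightarrow\mathcal N(2s^2,4s^2)$, and
$$\mathrm{TV}(P^+,P^-)=\mathbb E_{P^+}\big(1-\exp(-\Lambda)\big)_+\to2\Phi(s)-1.$$
Lemma A.1 proves part (i).

### D.2 An optimal rule

Since the teacher is injective, the labels determine $\mathbf S$. Put $K_0=K-(n-2)I$ and $W_0=W-(n-2)I$, and define
$$\hat\lambda=\begin{cases}\lambda m,&\lambda\le\sqrt n\,m^{-1/4},\\ \lambda_{\max}(K_0),&\text{otherwise}.\end{cases}$$
We claim that
$$\hat\lambda-\operatorname{tr}K_2=o_p(\sqrt{nm}).\tag{18}$$
In the first case the difference is $O_p(\lambda\sqrt m+m)$, which suffices.

In the second case, write $K_0=\lambda\mathbf g\mathbf g^\top+W_1$, where $W_1=\mathbf g'\mathbf g'^\top+W_0$ is independent of $\mathbf g$. Then $\|W_1\|=O_p(\sqrt{nm})$ and $\mathbf g^\top W_1\mathbf g/\|\mathbf g\|^2=O_p(\sqrt n)$. Also $\lambda m\ge m^{1/4}\sqrt{nm}$. The Schur complement in direction $\mathbf g$ gives, with probability tending to one,
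$$0\le\lambda_{\max}(K_0)-\lambda\|\mathbf g\|^2-\frac{\mathbf g^\top W_1\mathbf g}{\|\mathbf g\|^2}\le\frac{\|W_1\|^2}{\lambda\|\mathbf g\|^2-2\|W_1\|}=o_p(\sqrt{nm}).$$
Since $\operatorname{tr}K_2=\lambda\|\mathbf g\|^2+O_p(m)$, this proves (18).

Now take $F_1=F_0+au^\top$, where
$$u=\frac1{s^2}X^\top\left\{\frac{s_1}{\sqrt{mH}}I+\frac{s_2}{m\sqrt{nH}}(\hat\lambda I-K_0)\right\}\mathbf S.$$
Then $\Delta Q_a=(\|a\|^2/k)\,v^\top u$, and $v^\top X^\top=\mathbf V^\top$. The first term in braces is handled by (16).

For the second term, let $\mathcal G$ be the $2\times2$ Gram matrix of $(\mathbf g,\mathbf g')$. Put $\mathcal M=\mathcal G\operatorname{diag}(\lambda,1)$ and $\bar e=(r,\bar r)^\top$. The Cayley–Hamilton theorem gives
$$\mathbf S^\top\big((\operatorname{tr}K_2)I-K_2\big)\mathbf V=\bar e^\top\big((\operatorname{tr}\mathcal M)\mathcal M-\mathcal M^2\big)\bar e=\lambda\det\mathcal G.$$
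Consequently,
$$\frac{\mathbf S^\top(\hat\lambda I-K_0)\mathbf V}{m\sqrt{nH}}=\frac{\lambda\det\mathcal G}{m\sqrt{nH}}+\frac{\hat\lambda-\operatorname{tr}K_2}{\sqrt{nm}}\cdot\frac{\mathbf S^\top\mathbf V}{\sqrt{mH}}-\frac{\mathbf S^\top W_0\mathbf V}{m\sqrt{nH}}.$$
The first term tends to $s_2$, because $\det\mathcal G/m^2\to_p1$. The second vanishes by (16) and (18).

Given $(\mathbf S,\mathbf V)$, the numerator of the third term is a sum of $n-2$ iid centered products of Gaussians. Each has variance $\|\mathbf S\|^2\|\mathbf V\|^2+(\mathbf S^\top\mathbf V)^2$ and uniformly bounded kurtosis. By (16) and the Lyapunov central limit theorem, this term converges to a standard Gaussian $Z_2'$ independent of $Z_1$. Hence
$$\Delta Q_a\Rightarrow\frac{s_1(s_1+Z_1)+s_2(s_2+Z_2')}{s^2}\overset d=1+\frac Zs.$$
The law of $v^\top u$ does not depend on the orientation. This proves part (ii). ∎
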